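\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\curl}{\operatorname{curl}}

\title{Noise Twists Procrustes Subspaces Alignment:\\
A Sharp Worst-Case Error Rate and a Breakdown Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procrustes subspaces alignment (PSA) is an algorithm of Goldberg and Ritov
that embeds a manifold by aligning local PCA bases. We determine how accurate
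it is when the alignment is solved exactly. For a regular sample of an
isometrically embedded convex domain, with neighborhoods of radius of order
$r$ and noise of size at most $\sigma\le cr$, the error is
$O(r+\sigma^2/r^3)$. We show that neither term can be improved for surfaces
in $\R^3$. The example is a rectangular grid whose column spacings repeat
periodically, and almost every spacing pattern of period at least three will
do. On such a grid, independent, bounded, isotropic noise makes the aligned
bases rotate at a steady rate. When $\sigma$ is of order $r^{3/2}$, the output
converges to an explicit bent image of the true coordinates. When
$r^{3/2}\ll\sigma\ll r$, it collapses to a point, even if the surface is a
plane. In both cases the iterative procedure that follows PSA needs at least
order $n$ sweeps over the $n$ points to repair the output.

\medskip\noindent\textbf{Keywords:} Manifold learning $\cdot$ Procrustes
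analysis $\cdot$ Local PCA $\cdot$ Lower bounds $\cdot$ Geometric phase
\end{abstract}

\section{Introduction}

High-dimensional data often vary in only a few directions near any given
point. Many dimension-reduction algorithms exploit this in two stages. They
first describe each small neighborhood by a linear model, usually found by
principal component analysis (PCA). They then assemble the local models into
one system of coordinates. Real data are noisy, so every local model is
slightly wrong. The success of such an algorithm depends on how these small
errors add up across the manifold.

Goldberg and Ritov (2009) introduced the local Procrustes measure of embedding
quality, together with two algorithms designed to minimize it. One of them,
Procrustes subspaces alignment (PSA), rotates the local PCA bases until
neighboring bases agree as well as possible, and then finds the coordinates by
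least squares. Their theorems show that the true coordinates have a small
measure, but do not bound the error of PSA. They expect PSA to withstand noise
when the neighborhoods are large compared with the noise and small compared
with the radius of curvature, and they leave the choice of neighborhood size
open.

The separate ingredients of PSA have been studied in depth. Noise of size
$\sigma$ tilts the PCA space of a neighborhood of radius $r$ by an angle of
order at most $\sigma/r$ (see Zhang and Zha, 2004; Kaslovsky and Meyer, 2014).
Singer and Wu (2012) showed that, without noise, the best rotation between
neighboring PCA bases approximates parallel transport, and Budninskiy et
al.\ (2019) used these rotations to unfold manifolds. Scoccola and Perea
(2021) showed that the rotations determine the topology of the tangent bundle
in a stable way. Stability results are also known for alignments that match
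the positions of shared points (Chaudhury et al., 2015; Kohli et al., 2023),
and for Isomap and maximum variance unfolding (Arias-Castro et al., 2020).
However, these results do not locate the noise level at which PSA fails. A
single neighborhood tolerates $\sigma\ll r$, while adding the tilts along a
path of $1/r$ neighborhoods suggests that $\sigma\ll r^2$ is needed. We know
of no earlier upper or lower bound on the error of PSA.

In this work we show that the worst-case threshold is $\sigma\asymp r^{3/2}$.
We prove that for regular samples of an isometrically embedded convex domain,
in any dimension, PSA with exact alignment has error $O(r+\sigma^2/r^3)$. We
then construct a two-dimensional example that attains this bound. The example
is a grid with slightly uneven column spacings, and the noise is independent
and isotropic. We compute the limit of the output. At the threshold it is a
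bent copy of the true coordinates, and above the threshold it is a single
point. Thus PSA can fail on a plane although the ratio of noise to
neighborhood radius tends to zero.

The cause is a geometric phase, in the sense of Berry (1984). A plane that is
tilted about one axis and then about another acquires a small rotation within
itself. The noise in each tilt has mean zero. However, overlapping
neighborhoods share their noise, and on an uneven grid the resulting rotations
have a common sign on average.

The paper is organized as follows. The setting and the algorithm are described
in Section~\ref{sec:setting}. The upper bound is presented in
Section~\ref{sec:upper}, and the example in Section~\ref{sec:example}. We
discuss the results in Section~\ref{sec:discussion}. The proofs are given in
the Appendix.

\section{Problem setting and definitions}\label{sec:setting}

Let $D\subset\R^d$ be a compact convex set with nonempty interior, and let
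$\phi:D\to\R^q$ be a smooth isometric embedding. Thus its Jacobian $J$
satisfies $J'J=I$, where a prime denotes the transpose. We observe
\[
 x_i=\phi(z_i)+\xi_i,\qquad \norm{\xi_i}\le\sigma,\qquad i=1,\dots,n,
\]
and wish to recover $Z=(z_1,\dots,z_n)$. Each index $i$ has a neighborhood
$\Nb_i\subset\{1,\dots,n\}$. For any array $(w_j)$ we write $\bar w$ for its
mean, $\bar w_i$ for its mean over $\Nb_i$, and
$\norm{w}_n^2=\frac1n\sum_j\norm{w_j}^2$. Matrices carry the Frobenius norm.
The \emph{error} of an output $Y=(y_1,\dots,y_n)$ in $\R^d$ is
\[
 \err(Y)=\min_{O\in O(d),\ b\in\R^d}
 \Big(\frac1n\sum_{i=1}^n\norm{y_i-Oz_i-b}^2\Big)^{1/2}.
\]

PSA consists of the following steps (Goldberg and Ritov, 2009, Section~4.2).
\begin{enumerate}
\item \textbf{Local PCA.} For each $i$, find the span of the first $d$
principal components of $\{x_j:j\in\Nb_i\}$.
\item \textbf{Alignment.} Choose orthonormal bases $A_i\in\R^{q\times d}$ of
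these spaces that minimize
\begin{equation}\label{eq:f}
 f(A_1,\dots,A_n)=\sum_{i=1}^n\sum_{j\in\Nb_i}\norm{A_i-A_j}^2 .
\end{equation}
\item \textbf{Embedding.} Output the $Y$ with $\bar y=0$ that minimizes
\begin{equation}\label{eq:ls}
 \sum_{i=1}^n\sum_{j\in\Nb_i}\norm{(x_j-\bar x_i)-A_i(y_j-\bar y_i)}^2 .
\end{equation}
\end{enumerate}
Goldberg and Ritov carry out step~2 by simulated annealing. We assume that it
returns a global minimizer, and our results hold for every global minimizer.
The failure that we exhibit is therefore not a failure of the search.

We call the sample \emph{$(r,K)$-regular} if the following three conditions
hold for some integer $k$.
\begin{enumerate}
\item[(A1)] $i\in\Nb_i$, $k\le|\Nb_i|\le Kk$, and $\norm{z_j-z_i}\le Kr$ for
all $j\in\Nb_i$.
\item[(A2)] All eigenvalues of the covariance matrix of $\{z_j:j\in\Nb_i\}$
are at least $r^2/K$.
\item[(A3)] Every real array $w$ satisfies the Poincar\'e inequality
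\[
 \norm{w-\bar w}_n^2\le\frac{K}{r^2}\,\frac1n\sum_{i=1}^n
 \frac1{|\Nb_i|}\sum_{j\in\Nb_i}(w_j-\bar w_i)^2 .
\]
\end{enumerate}
The first two conditions say that the neighborhoods have comparable sizes and
are not flattened. The third says that the neighborhood graph is as well
connected as a grid of spacing $r$.

Throughout the paper we put
\[
 \eps=r+\sigma/r .
\]
The positive constants $c$, $C$, $\eps_0$, and those implied by $O(\cdot)$ and
$\asymp$, depend only on $\phi$, $K$ and the fixed parameters of the example.
They never depend on $n$, $r$ or $\sigma$.

\section{Accuracy of the alignment}\label{sec:upper}

There are two questions to answer.
\begin{enumerate}
\item By how much do two neighboring PCA spaces mislead the alignment?
\item How do these errors accumulate over the manifold?
\end{enumerate}

Each PCA space is tilted by $O(\eps)$. A tilt moves a basis vector in a normal
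direction, so to first order it produces no rotation within the space. This
answers the first question.

\begin{lemma}\label{lem:local}
Let the sample be $(r,K)$-regular and let $\eps\le\eps_0$. Then the PCA spaces
have orthonormal bases $Q_i$ such that, for all $j\in\Nb_i$,
\begin{align}
 Q_i'Q_j&=I+E_{ij},\qquad\norm{E_{ij}}\le C\eps^2,\label{eq:E}\\
 Q_i'(x_j-\bar x_i)&=z_j-\bar z_i+O(\sigma+r\eps^2).\label{eq:coord}
\end{align}
\end{lemma}
See Appendix~\ref{app:local} for the proof and the definition of $Q_i$.

Crossing the manifold takes about $1/r$ steps. The next theorem shows that the
accumulated error is at most of order $\eps^2/r$.

\begin{theorem}\label{thm:upper}
Let the sample be $(r,K)$-regular and let $\eps\le\eps_0$. Then every output
$Y$ of PSA satisfies
\[
 \err(Y)\le C\min\Big\{1,\ r+\frac{\sigma^2}{r^3}\Big\}.
\]
\end{theorem}
See Appendix~\ref{app:upper} for the proof.

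In particular, PSA is consistent when $r\to0$ and $\sigma=o(r^{3/2})$.
Theorem~\ref{thm:upper} allows all the local errors to point the same way. One
might expect independent noise to do much better, with errors that cancel as
in a random walk. The next section shows that this need not happen.

\section{An example that attains the bound}\label{sec:example}

\subsection{The sample}

Let $d=2$ and $q=3$. Fix a curvature $\lambda\in[0,1]$, and for
$(u,v)\in D=[0,2]\times[0,1]$ let
\[
 \phi(u,v)=\Big(u,\ \frac{\sin\lambda v}{\lambda},\
 \frac{1-\cos\lambda v}{\lambda}\Big).
\]
This is a piece of a cylinder. For $\lambda=0$ it is read as the plane
$(u,v,0)$.

Fix positive \emph{gaps} $g_m$, $m\in\mathbb Z$, that have period $P$ and mean
$1$ over a period. For a large integer $N$ put $r=1/N$ and $n=N^2$. The sample
is indexed by $i=(m,l)\in\{1,\dots,N\}^2$, with
\[
 z_i=(u_i,v_i)=r\,(g_0+\dots+g_{m-1},\ l).
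\]
These points lie within $O(r)$ of the unit square. The neighborhood $\Nb_i$
consists of $i$ and its (at most four) neighbors in the square grid of
indices. We call $i$ \emph{interior} if $|\Nb_i|=5$. If all gaps lie in
$[0.9,1.1]$ and $\eps$ is small, then $\Nb_i$ is exactly the set of $j$ with
$\norm{x_j-x_i}\le1.2r$. The sample is $(r,K)$-regular with $K$ depending only
on the gaps, since (A3) is the usual Poincar\'e inequality on the square grid.

The noise is $\xi_i=\sigma\zeta_i$. The $\zeta_i$ are independent, with a
fixed rotation-invariant law on the unit ball of $\R^3$ whose coordinates have
variance $s^2>0$. For example, $s^2=1/3$ for the uniform law on the sphere.

The unevenness of the grid enters through the numbers
\begin{equation}\label{eq:kappa}
 \kappa_m=\frac{g_m-g_{m-1}}{4g_m^2+4g_{m-1}^2+2g_mg_{m-1}},
 \qquad \beta=\frac1P\sum_{m=1}^P\kappa_m .
\end{equation}
Let $P\ge3$ and $0<\delta<1$. For the gaps $(1+\delta,1-\delta,1,\dots,1)$,
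\begin{align*}
 P\beta&=\frac{\delta}{10+10\delta+4\delta^2}-\frac{2\delta}{10+6\delta^2}
 +\frac{\delta}{10-10\delta+4\delta^2}\\
 &=\frac{16\,\delta^3(15+\delta^2)}
 {(100-20\delta^2+16\delta^4)(10+6\delta^2)}>0 .
\end{align*}
So $\beta\neq0$ for grids arbitrarily close to the square grid. Since $\beta$
is a rational function of the gaps, $\beta\ne0$ for almost every pattern of
any given period $P\ge3$.

\subsection{The twist of the aligned bases}

Let $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so
that $e^{\alpha\Omega}$ is the rotation by the angle $\alpha$. Write the
matrix $E_{ij}$ of Eq.~\eqref{eq:E} as a symmetric matrix plus $a_{ij}\Omega$.
The number $a_{ij}=-a_{ji}$ is the spurious angle between two neighboring
bases.

\begin{lemma}\label{lem:drift}
Let $\eps\le\eps_0$, and let $i=(m,l)$ and $j$ be adjacent interior indices.
If $j=(m+1,l)$, then $\E a_{ij}=O(\eps^3)$. If $j=(m,l+1)$, then
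\[
 \E a_{ij}=\kappa_m\Big(\lambda^2r^2-\frac{s^2\sigma^2}{2r^2}\Big)+O(\eps^3).
\]
\end{lemma}
See Appendix~\ref{app:drift} for the proof.

Averaging over the columns and dividing by the step $r$ gives the
\emph{twist rate}
\begin{equation}\label{eq:t}
 t_N=\beta\Big(\lambda^2r-\frac{s^2\sigma^2}{2r^3}\Big).
\end{equation}
The function $f$ is not convex. Its minimizer might conceivably escape the
twist by forming vortices or by reversing orientation in places. The next
proposition shows that it follows the twist.

\begin{proposition}\label{prop:frames}
Let $\eps\le\eps_0$. With probability at least $1-C\eps^{1/4}$, every
minimizer of $f$ has the form
\[
 A_i=Q_i\,e^{-(t_Nv_i+p_i)\Omega}\,W_i,\qquad W_i\in O(2),
\]
where
\[
 \max_i|p_i|\le C\eps^{5/4},\qquad
 \Big(\frac1n\sum_{\text{edges }ij}\norm{W_i-W_j}^2\Big)^{1/2}
 \le\eps^{2+1/8}.
\]
\end{proposition}
See Appendix~\ref{app:frames} for the proof.

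The twist per step is typically of order $\eps^2$, so the variation of $W_i$
is too small to undo it.

\subsection{The output}

Let $\mathcal U=[0,1]^2$. We identify an array indexed by $(m,l)$ with the
step function that takes its value on $((m-1)r,mr]\times((l-1)r,lr]$. Then
$\norm{\cdot}_n$ is the norm of $L^2(\mathcal U)$. For a bounded field $B$ of
$2\times2$ matrices on $\mathcal U$, let $\Phi[B]$ be the mean-zero minimizer
of
\[
 \int_{\mathcal U}\norm{\nabla\Phi-B}^2
 \qquad\text{over }\Phi\in H^1(\mathcal U;\R^2).
\]
The true coordinates, after centering, converge to $\Phi[I]$.

\begin{theorem}\label{thm:limit}
Consider the sample above with $\beta\ne0$. Let $N\to\infty$, let
$\sigma=\sigma_N=o(r)$, and let $Y$ be any output of PSA. There are matrices
$W\in O(2)$, depending on $N$ and on the output, such that the following
limits hold in $L^2(\mathcal U)$, in probability.
\begin{enumerate}
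\item[(a)] If $t_N\to t$ with $0<|t|<\infty$, then $WY\to\Phi[e^{tv\Omega}]$.
\item[(b)] If $|t_N|\to\infty$, then $Y\to0$.
\item[(c)] If $t_N\to0$, and either $\sigma=0<\lambda$ or
$\sigma/r^2\to\infty$, then $\big(WY-(Z-\bar z)\big)/t_N\to\Phi[v\Omega]$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:limit} for the proof.

Case (a) is the case in which $\sigma/r^{3/2}$ has a positive finite limit.
Averaging $\Phi[e^{tv\Omega}]$ over $u$ gives a circular arc of length $1$ and
curvature $|t|$, whereas the true coordinates give a straight segment. Hence
no rescaling, and no other affine map, can correct the output. Case (b) is the
range $r^{3/2}\ll\sigma\ll r$. Note that $\lambda=0$ is allowed in both cases,
and then a single PCA of the whole sample recovers $Z$ with error $O(\sigma)$.

As a consequence, Theorem~\ref{thm:upper} is sharp.

\begin{corollary}\label{cor:sharp}
Consider the sample above with $\beta\ne0$.
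\begin{enumerate}
\item If $r^2\ll\sigma\ll r$, or if $\sigma=0<\lambda$, then with probability
tending to $1$ every output of PSA satisfies
\[
 \err(Y)\ge c\min\{1,\ r+\sigma^2/r^3\}.
\]
\item Let $\lambda>0$. For all large $N$ and all $0\le\sigma\le cr$, the
supremum of $\err(Y)$ over all noise vectors with $\norm{\xi_i}\le\sigma$ lies
between two constant multiples of $\min\{1,\ r+\sigma^2/r^3\}$.
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:sharp} for the proof.

\subsection{Iterative procedure}

Goldberg and Ritov (2009, Section~4.4) refine the output of PSA by an
iterative procedure. One \emph{sweep} first finds, for the current $Y$, the
matrices $A_i$ with $A_i'A_i=I$ and the vectors $b_i$ that minimize
\begin{equation}\label{eq:sweep}
 \sum_i\sum_{j\in\Nb_i}\norm{x_j-A_iy_j-b_i}^2 .
\end{equation}
It then replaces each $y_j$ by the average of $A_i'(x_j-b_i)$ over the $i$
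with $j\in\Nb_i$.

\begin{proposition}\label{prop:sweeps}
For the sample above, with $\eps\le\eps_0$, let $Y^{(T)}$ be the result of $T$
sweeps started at an output $Y$ of PSA. Then
$\norm{Y^{(T)}-Y}_n\le C\sqrt{T/n}$.
\end{proposition}
See Appendix~\ref{app:sweeps} for the proof.

Thus the limits (a) and (b) of Theorem~\ref{thm:limit} persist after $o(n)$
sweeps. A repair, if it occurs at all, takes at least order $n$ sweeps, and so
at least order $n^2$ operations.

\section{Discussion}\label{sec:discussion}

We showed that the worst-case error of PSA over regular samples is of order
$\min\{1,r+\sigma^2/r^3\}$, with the lower bound proved for surfaces in
$\R^3$. It is therefore not enough to take neighborhoods that are large
compared with the noise. The condition that works for all regular samples is
$r\gg\sigma^{2/3}$, in units in which the manifold has size one. The bound is
smallest for $r\asymp\sigma^{1/2}$, where it is of order $\sigma^{1/2}$. Three
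points should be noted.

First, the lower bound concerns the worst regular sample. Its neighborhoods
have five points. It does not exclude better behavior when independent noise
is averaged over many neighbors. The constant $\beta$ is also small for nearly
square grids, about $0.08\,\delta^3$ for the pattern of period three above, so
on such grids the effect appears only in large samples.

Second, the asymmetry of the grid is essential to the example. On the square
grid all $\kappa_m$ vanish. Proposition~\ref{prop:frames}, (A3) and
Eq.~\eqref{eq:stable} below then give $\err(Y)\le C(\eps^{17/8}/r+\eps)$ with
probability tending to one. So on the square grid PSA is still consistent when
$\sigma\asymp r^{3/2}$.

Third, the twist is already present in the rotations between neighboring PCA
bases, which other methods use to estimate parallel transport. The orthogonal
polar factor of $Q_i'Q_j$ is the rotation by $a_{ij}+O(\eps^4)$. Let
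$\sigma\asymp r^{3/2}$. By Lemma~\ref{lem:drift} and Chebyshev's inequality,
the product of these factors along an interior column $m$ is a rotation by
$-\kappa_ms^2\sigma^2/(2r^3)+o(1)$, in probability. The true parallel
transport is the identity in these coordinates. So the estimated transport
along a straight segment in a plane can have an error of order one.

Further study is needed for sample locations that are themselves random. There
we expect the mean twist to vanish, and the threshold to be set by the
fluctuations of the angles $a_{ij}$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $J_i$ be the Jacobian of $\phi$ at $z_i$. Differentiating $J'J=I$ and
permuting the indices gives $\partial_a\phi\cdot\partial_b\partial_c\phi=0$.
That is, the second derivatives of $\phi$ are normal to the manifold. By
Taylor's theorem, for $j\in\Nb_i$ we therefore have $J_i'J_j=I+O(r^2)$ and
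\begin{equation}\label{eq:taylor}
 x_j-\bar x_i=J_i(z_j-\bar z_i)+e_{ij}+(\xi_j-\bar\xi_i),\qquad
 e_{ij}=O(r^2),\quad J_i'e_{ij}=O(r^3).
\end{equation}
The covariance matrix of $\{x_j:j\in\Nb_i\}$ is thus
$J_i\Sigma_iJ_i'+O(r^2\eps)$, where $\Sigma_i$ is the matrix in (A2). The
matrix $J_i\Sigma_iJ_i'$ has $d$ eigenvalues that are at least $r^2/K$, and
the others are zero. By the theorem of Davis and Kahan (1970), the PCA space
makes an angle $O(\eps)$ with the range of $J_i$. Hence it is the range of
$J_i+\Theta_i$ for a unique $\Theta_i$ with $J_i'\Theta_i=0$, and
$\Theta_i=O(\eps)$. We define
\begin{equation}\label{eq:Q}
 Q_i=(J_i+\Theta_i)(I+\Theta_i'\Theta_i)^{-1/2}.
\end{equation}
The last factor is symmetric and equals $I+O(\eps^2)$. Moreover,
\[
 (J_i+\Theta_i)'(J_j+\Theta_j)
 =J_i'J_j+(J_i-J_j)'\Theta_j+\Theta_i'(J_j-J_i)+\Theta_i'\Theta_j
 =I+O(\eps^2),
\]
since $r\le\eps$. This proves Eq.~\eqref{eq:E}. Finally,
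$(J_i+\Theta_i)'J_i=I$ and $(J_i+\Theta_i)'e_{ij}=O(r^3+\eps r^2)$, so
Eq.~\eqref{eq:coord} follows from Eq.~\eqref{eq:taylor}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with the least-squares step. For vectors $G_{ij}\in\R^d$,
$j\in\Nb_i$, let $\LS[G]$ be the centered array $Y$ that minimizes
$\sum_i\sum_{j\in\Nb_i}\norm{y_j-\bar y_i-G_{ij}}^2$. It is unique by (A3) and
is linear in $G$. The array $(y_j-\bar y_i)$ is an orthogonal projection of
$G$. So (A1) and (A3) give
\begin{equation}\label{eq:stable}
 \norm{\LS[G]}_n^2\le\frac{K}{r^2nk}\sum_i\sum_{j\in\Nb_i}\norm{G_{ij}}^2 .
\end{equation}
For matrices $B_i$ we write $\LS_B$ for $\LS[G]$ with
$G_{ij}=B_i(z_j-\bar z_i)$. Then $\norm{\LS_B}_n\le C\norm{B}_n$. If all $B_i$
equal one matrix $B$, then $\LS_B=B(Z-\bar z)$.

Write $A_i=Q_iO_i$ with $O_i\in O(d)$. Since $A_i'A_i=I$, the minimizer of
Eq.~\eqref{eq:ls} is $\LS[G]$ with $G_{ij}=A_i'(x_j-\bar x_i)$. By
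Eqs.~\eqref{eq:coord} and~\eqref{eq:stable},
\begin{equation}\label{eq:YL}
 \norm{Y-\LS_{O'}}_n\le C(\sigma/r+\eps^2),
\end{equation}
where $O'$ stands for the array $(O_i')$.

We now turn to the alignment. By Eq.~\eqref{eq:E},
\[
 f(A)-f(Q)=\sum_i\sum_{j\in\Nb_i}
 \Big(\norm{O_i-O_j}^2-2\tr\big(E_{ij}(O_jO_i'-I)\big)\Big).
\]
The left side is at most $0$, and the trace is at most
$C\eps^2\norm{O_i-O_j}$ in absolute value. By the Cauchy--Schwarz inequality,
$\sum_i\sum_{j\in\Nb_i}\norm{O_i-O_j}^2\le Cnk\eps^4$. A variance is at most
the mean squared distance from any fixed point. So (A3), applied to each
entry, gives $\norm{O-\bar O}_n\le C\eps^2/r$.

Let $O_*$ be the matrix among $O_1,\dots,O_n$ that is closest to $\bar O$.
Then $\norm{O-O_*}_n\le C\min\{1,\eps^2/r\}$. By Eq.~\eqref{eq:YL},
\[
 \err(Y)\le\norm{Y-O_*'(Z-\bar z)}_n\le C\min\{1,\eps^2/r\}+C\eps .
\]
To conclude, note that $\eps\le\min\{1,\eps^2/r\}$ and
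$\eps^2/r\le2(r+\sigma^2/r^3)$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $\nu_i=(0,-\sin\lambda v_i,\cos\lambda v_i)'$ be the unit normal at
$\phi(z_i)$. In Eq.~\eqref{eq:Q} we have $\Theta_i=\nu_i\theta_i'$, with a
\emph{tilt vector} $\theta_i\in\R^2$ of size $O(\eps)$. We first express
$a_{ij}$ in terms of the tilts, and then express the tilts in terms of the
noise.

Put $\Delta=v_j-v_i$. Then
\begin{gather*}
 J_i'J_j=\operatorname{diag}(1,\cos\lambda\Delta),\qquad
 \nu_i'\nu_j=\cos\lambda\Delta,\\
 J_i'\nu_j=-\sin(\lambda\Delta)\,e_2,\qquad
 \nu_i'J_j=\sin(\lambda\Delta)\,e_2' .
\end{gather*}
By Eq.~\eqref{eq:Q}, up to a symmetric matrix and an error $O(\eps^4)$, the
matrix $Q_i'Q_j$ equals
$-\lambda\Delta\,e_2\theta_j'+\lambda\Delta\,\theta_ie_2'+\theta_i\theta_j'$.
With the notation $\theta\wedge\eta=\theta_1\eta_2-\theta_2\eta_1$, we obtain
\begin{equation}\label{eq:a}
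 a_{ij}=-\tfrac12\big[\lambda\Delta\,(\theta_{i,1}+\theta_{j,1})
 +\theta_i\wedge\theta_j\big]+O(\eps^4).
\end{equation}

For $h\in\Nb_i$, the height of $x_h$ above the tangent plane at $\phi(z_i)$ is
\[
 H_h=\nu_i'(x_h-\phi(z_i))
 =\tfrac12\lambda(v_h-v_i)^2+\nu_h'\xi_h+O(r^4+r\sigma).
\]
Let $C_i=\sum_{h\in\Nb_i}(z_h-\bar z_i)(z_h-\bar z_i)'$. In the basis
$(J_i,\nu_i)$, the scatter matrix of the neighborhood has the blocks
\[
 S_{11}=C_i+O(r^2\eps),\qquad
 S_{21}=\sum_{h\in\Nb_i}H_h(z_h-\bar z_i)'+O(r^2\eps^2),\qquad
 S_{22}=O(r^2\eps^2).
\]
The PCA space is invariant under this matrix, which means that
$S_{21}+S_{22}\theta_i'=\theta_i'(S_{11}+S_{21}'\theta_i')$. Since
$\theta_i=O(\eps)$, $S_{21}=O(r^2\eps)$ and $C_i^{-1}=O(r^{-2})$, it follows
that
\begin{equation}\label{eq:theta}
 \theta_i=\sum_{h\in\Nb_i}w_{ih}
 \Big(\tfrac12\lambda(v_h-v_i)^2+\nu_h'\xi_h\Big)+O(\eps^2),
 \qquad w_{ih}=C_i^{-1}(z_h-\bar z_i).
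\end{equation}
Dropping the remainder in Eq.~\eqref{eq:theta} changes Eq.~\eqref{eq:a} by
$O(\eps^3)$, and we drop it from now on. The variables $\nu_h'\xi_h$ are
independent, with mean $0$ and variance $s^2\sigma^2$.

Let $i=(m,l)$ be interior. Relative to $z_i$, and in units of $r$, its
neighborhood consists of $(0,0)$, $(g_m,0)$, $(-g_{m-1},0)$ and $(0,\pm1)$.
The mean of these points is $((g_m-g_{m-1})/5,\,0)$, and
\[
 C_i=r^2\operatorname{diag}\Big(g_m^2+g_{m-1}^2-\tfrac15(g_m-g_{m-1})^2,\ 2\Big).
\]
By Eq.~\eqref{eq:kappa},
\[
 w_{ii}=r^{-1}(-\kappa_m,\,0),\qquad
 w_{i,i\pm e_2}=r^{-1}(-\kappa_m,\,\pm\tfrac12),
\]
and the vectors $w_{i,i\pm e_1}$ are parallel to $e_1$. Hence
$\E\theta_i=(-\lambda r\kappa_m,\,0)$.

Adjacent indices $i$ and $j$ satisfy $\Nb_i\cap\Nb_j=\{i,j\}$, and
$\E\theta_i\wedge\E\theta_j=0$. Therefore
\[
 \E(\theta_i\wedge\theta_j)
 =s^2\sigma^2\,(w_{ii}\wedge w_{ji}+w_{ij}\wedge w_{jj}).
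\]
For $j=i+e_1$, all four vectors are parallel to $e_1$, and $\Delta=0$. This
gives the first claim. For $j=i+e_2$, each of the two wedge products equals
$\kappa_m/(2r^2)$, and $\Delta=r$. By Eq.~\eqref{eq:a},
\[
 \E a_{ij}=-\tfrac12\Big[-2\lambda^2r^2\kappa_m
 +\frac{s^2\sigma^2\kappa_m}{r^2}\Big]+O(\eps^3),
\]
which is the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:frames}}\label{app:frames}

The alignment problem is close to the XY model with random phase shifts
(Rubinstein et al., 1983). The proof has two parts. We first split the angles
$a_{ij}$ into a gradient, a curl with a small potential, and a small
remainder, as is done in homogenization (Papanicolaou and Varadhan, 1981). We
then show that a curl with a small potential cannot pay for any deviation from
the gradient. This second step is a discrete form of the argument that
excludes Ginzburg--Landau vortices in a weak magnetic field (see Sandier and
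Serfaty, 2007).

An \emph{edge field} is an antisymmetric function on the oriented edges of the
index grid. Sums over edges count each edge once. For a function $p$ on the
vertices let $(\nabla p)_{ij}=p_j-p_i$. For a function $V$ on the square
faces, extended by zero to the outer face, let $(\curl V)_{ij}$ be the value
of $V$ to the left of the edge minus its value to the right. For every edge
field $\omega$,
\begin{equation}\label{eq:stokes}
 \sum_{\text{edges}}(\curl V)_{ij}\,\omega_{ij}
 =\sum_{\text{faces }F}V(F)\sum_{ij\in\partial F}\omega_{ij},
\end{equation}
where $\partial F$ is traversed counterclockwise. In particular, curls are
orthogonal to gradients.

\begin{lemma}\label{lem:split}
There is a decomposition $a=t_N\nabla v+\nabla p+\curl V+\rho$ with
\[
 \max|p|+\max|V|\le C\eps^{5/4},\qquad \max|\nabla p|\le C\eps^{3/2},\qquad
 \E\sum_{\text{edges}}\rho_{ij}^2\le Cn\eps^{9/2}.
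\]
\end{lemma}

\begin{proof}
We treat $\E a$ and $\tilde a=a-\E a$ separately. Recall that
$|a_{ij}|\le C\eps^2$ for every value of the noise.

Let $\alpha_m=\kappa_m(\lambda^2r^2-s^2\sigma^2/(2r^2))$. This sequence is
periodic, is $O(\eps^2)$, and has mean $rt_N$. So there is a periodic sequence
$V_{m+1/2}=O(\eps^2)$ with $V_{m-1/2}-V_{m+1/2}=\alpha_m-rt_N$. Give every
face between columns $m$ and $m+1$ the value $V_{m+1/2}$. By
Lemma~\ref{lem:drift}, the field $\E a-t_N\nabla v-\curl V$ is $O(\eps^3)$ on
the edges between interior vertices. It is $O(\eps^2)$ on the $O(N)$ other
edges. Its sum of squares is at most $Cn(\eps^6+r\eps^4)\le Cn\eps^5$.

For $\tilde a$, put $L=\lfloor\eps^{-1/2}\rfloor$, so that $L^2\le N$. Place
$\lfloor N/L\rfloor^2$ disjoint blocks of $L\times L$ vertices in the grid.
Only $O(n/L)$ edges do not lie within a block. On these edges we put
$\tilde a$ into $\rho$, at a cost of $Cn\eps^4/L$.

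The edge fields of one block form a space of dimension $2L(L-1)$. Consider two
orthogonal subspaces of it. The first consists of the gradients of functions
that vanish on the boundary of the block, and has dimension $(L-2)^2$. The
second consists of the curls of functions on the faces of the block, and has
dimension $(L-1)^2$. The orthogonal complement of their sum has dimension
$4L-5$. Let $\nabla p$, $\curl\tilde V$ and $\tilde\rho$ be the projections of
$\tilde a$ on these three spaces.

The variable $a_{ij}$ depends only on the noise in $\Nb_i\cup\Nb_j$. So each
row of the covariance matrix of $\tilde a$ has a bounded number of nonzero
entries, each $O(\eps^4)$, and the matrix has operator norm $O(\eps^4)$. Hence
$\E\sum\tilde\rho_{ij}^2\le CL\eps^4$ in each block. The total over the blocks
is at most $Cn\eps^4/L\le Cn\eps^{9/2}$.

In each block the $\ell^2$ norms of $\nabla p$ and $\curl\tilde V$ are at most
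that of $\tilde a$, which is at most $CL\eps^2\le C\eps^{3/2}$. Summing along
a path of at most $L$ steps from the boundary of the block gives
$|p|+|\tilde V|\le CL^{3/2}\eps^2\le C\eps^{5/4}$. Extend $p$ and $\tilde V$
by zero outside the blocks. Then $\nabla p$ and $\curl\tilde V$ vanish on the
edges that do not lie within a block. Adding $\tilde V$ to $V$ completes the
decomposition.
\end{proof}

We now prove the proposition. Put $\psi_i=-(t_Nv_i+p_i)$ and
$A_i^*=Q_ie^{\psi_i\Omega}$. Any admissible bases can be written as
$A_i=A_i^*W_i$ with $W_i\in O(2)$. We have
\[
 (A_i^*)'A_j^*=\big(I+e^{-\psi_i\Omega}E_{ij}e^{\psi_i\Omega}\big)\,
 e^{(\psi_j-\psi_i)\Omega}.
\]
Conjugation by a rotation does not change the skew part of $E_{ij}$. Also,
$|\psi_j-\psi_i|\le C\eps^{3/2}$ and $a+\nabla\psi=\curl V+\rho$. Expanding
the product, we obtain
\[
 (A_i^*)'A_j^*=I+S_{ij}+\big((\curl V)_{ij}+\rho^*_{ij}\big)\Omega,
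\]
where $S_{ij}=O(\eps^2)$ is symmetric and $\rho^*=\rho+O(\eps^3)$.

Let $U_{ij}=W_jW_i'-I$ and $\omega_{ij}=\tr(\Omega U_{ij})$. Then $\omega$ is
an edge field and $\norm{U_{ij}}=\norm{W_i-W_j}$. Put
$\mathcal D=\sum_{\text{edges}}\norm{W_i-W_j}^2$. Every edge appears twice in
Eq.~\eqref{eq:f}, so
\begin{equation}\label{eq:compare}
 \tfrac12\big(f(A)-f(A^*)\big)=\mathcal D
 -2\sum_{\text{edges}}\tr(S_{ij}U_{ij})
 -2\sum_{\text{edges}}(\curl V)_{ij}\,\omega_{ij}
 -2\sum_{\text{edges}}\rho^*_{ij}\,\omega_{ij}.
\end{equation}
We bound the three sums in absolute value.
\begin{enumerate}
\item We have $U_{ij}+U_{ij}'=-(W_j-W_i)(W_j-W_i)'$. Since $S_{ij}$ is
symmetric, the first sum is at most $C\eps^2\mathcal D$.
\item The product of the four matrices $I+U_{ij}=W_jW_i'$ around a face, taken
in the appropriate order, is $I$. Hence $\sum_{\partial F}U_{ij}$ is minus a
sum of products of two or more of the $U_{ij}$. These matrices are bounded, so
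$|\sum_{\partial F}\omega_{ij}|\le C\sum_{\partial F}\norm{W_i-W_j}^2$. By
Eq.~\eqref{eq:stokes}, the second sum is at most $C\eps^{5/4}\mathcal D$.
\item By the Cauchy--Schwarz inequality, the third sum is at most
$C\big(\mathcal D\sum(\rho^*_{ij})^2\big)^{1/2}$.
\end{enumerate}
These bounds hold for all $W_i\in O(2)$, whatever their determinants. For a
minimizer the left side of Eq.~\eqref{eq:compare} is at most $0$. Therefore,
for small $\eps$, every minimizer satisfies
$\mathcal D\le C\sum(\rho^*_{ij})^2$. The right side does not depend on the
minimizer and has expectation at most $Cn\eps^{9/2}$. By Markov's inequality,
it exceeds $n\eps^{17/4}$ with probability at most $C\eps^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first identify the limit of the least-squares step.

\begin{lemma}\label{lem:lslimit}
For each $N$ let $(B_i)$ be an array of $2\times2$ matrices, with a bound that
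is uniform in $i$ and $N$. Let $B$ be a bounded matrix field on $\mathcal U$.
Suppose that for every $\chi\in C^\infty(\mathcal U)$ and every residue $m_0$,
\begin{equation}\label{eq:weak}
 \frac1n\sum_{i=(m,l):\ m\equiv m_0\ (\mathrm{mod}\ P)}\chi(ri)\,B_i
 \ \longrightarrow\ \frac1P\int_{\mathcal U}\chi B .
\end{equation}
Then the arrays $\LS_{(B_i)}$ converge to $\Phi[B]$ in $L^2(\mathcal U)$.
\end{lemma}

\begin{proof}
Let $(y_i)=\LS_{(B_i)}$ and $G_{ij}=B_i(z_j-\bar z_i)=O(r)$. By the projection
property, $\sum_{\text{edges}}\norm{y_i-y_j}^2\le Cnr^2=C$. Hence the bilinear
interpolants of $(y_i)$ are bounded in $H^1$, and they differ from the step
functions by $O(r)$ in $L^2$. By Rellich's theorem, every subsequence has a
further subsequence along which the step functions converge in $L^2$ to a
mean-zero $\Phi\in H^1$, and their difference quotients converge weakly in
$L^2$ to $\nabla\Phi$.

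For smooth $\chi$ put $\chi_j=\chi(rj)$. The normal equations give
\[
 \sum_i\sum_{j\in\Nb_i}(y_j-\bar y_i-G_{ij})(\chi_j-\bar\chi_i)=0 .
\]
The first factors have a bounded sum of squares. By the Cauchy--Schwarz
inequality, the $O(N)$ indices $i$ that are not interior contribute
$O(r^{1/2})$. For interior $i$ we have
$\chi_j-\bar\chi_i=r\,\nabla\chi(ri)\cdot(j-i)+O(r^2)$, and the remainders
contribute $O(r)$ in total. Therefore
\[
 r\sum_{i\text{ interior}}\ \sum_{a=1}^2\partial_a\chi(ri)
 \Big[y_{i+e_a}-y_{i-e_a}-B_i(z_{i+e_a}-z_{i-e_a})\Big]\longrightarrow0 .
\]
Here $z_{i+e_2}-z_{i-e_2}=2re_2$ and $z_{i+e_1}-z_{i-e_1}=r(g_m+g_{m-1})e_1$,
and $g_m+g_{m-1}$ has mean $2$ over a period. By Eq.~\eqref{eq:weak}, the
limit is
\begin{equation}\label{eq:neumann}
 \int_{\mathcal U}(\nabla\Phi-B)\nabla\chi=0 .
\end{equation}
This equation, for all smooth $\chi$, characterizes $\Phi[B]$. Hence the whole
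sequence converges.
\end{proof}

We now prove the theorem. The event of Proposition~\ref{prop:frames} has
probability tending to one. So it is enough to prove the limits for an
arbitrary sequence of noise vectors in these events and an arbitrary sequence
of minimizers. Put $\tau=\eps^2/r\asymp r+\sigma^2/r^3$. In all three cases
$|t_N|\asymp\tau$ for large $N$, by Eq.~\eqref{eq:t}. In the notation of
Eq.~\eqref{eq:YL},
\[
 O_i'=W_i'\,e^{(t_Nv_i+p_i)\Omega}.
\]
As in Appendix~\ref{app:upper}, (A3) provides $W\in O(2)$ with
$\norm{(W_i-W)}_n\le C\tau\eps^{1/8}$. Since $r\le\eps$, we also have
$|p_i|\le C\tau\eps^{1/4}$. Therefore, with $B_i=e^{t_Nv_i\Omega}$,
\begin{equation}\label{eq:close}
 \norm{WY-\LS_B}_n\le C\big(\tau\eps^{1/8}+\sigma/r+\eps^2\big).
\end{equation}

\emph{Case (a).} Here $\tau$ is bounded, so the right side of
Eq.~\eqref{eq:close} tends to $0$. The matrices $B_i$ converge uniformly to
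$e^{tv\Omega}$, and Lemma~\ref{lem:lslimit} applies.

\emph{Case (c).} We have $\eps^2=r\tau$. Also $\sigma/r=o(\tau)$, because
either $\sigma=0$ or $\sigma/r^2\to\infty$. So the right side of
Eq.~\eqref{eq:close} is $o(|t_N|)$. By linearity,
$(\LS_B-(Z-\bar z))/t_N=\LS_{(B-I)/t_N}$. The matrices $(B_i-I)/t_N$ converge
uniformly to $v\Omega$, and Lemma~\ref{lem:lslimit} applies again.

\emph{Case (b).} By Eq.~\eqref{eq:YL} and Lemma~\ref{lem:lslimit}, it is
enough to verify Eq.~\eqref{eq:weak} for the matrices $O_i'$ with limit $0$.
We may drop $p_i$, which tends to zero uniformly. Put $b=rt_N$, so that
$|b|\asymp\eps^2$ and $t_Nv_i=bl$. The partial sums of $\sum_le^{bl\Omega}$
have norm at most $C/|b|$. Summation by parts in column $m$ gives
\[
 \Big\Vert\sum_{l=1}^N\chi(rm,rl)\,W_{(m,l)}'e^{bl\Omega}\Big\Vert
 \le\frac{C_\chi}{|b|}
 \Big(1+\sum_{l=1}^{N-1}\norm{W_{(m,l+1)}-W_{(m,l)}}\Big).
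\]
Sum this over any set of columns and divide by $n$. By
Proposition~\ref{prop:frames} and the Cauchy--Schwarz inequality, the result
is at most
\[
 \frac{C_\chi}{|b|}\big(r+\eps^{2+1/8}\big)
 \le C_\chi\big(|t_N|^{-1}+\eps^{1/8}\big),
\]
which tends to $0$. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

Suppose that $B$ depends only on $v$. Taking $\chi=\chi(v)$ in
Eq.~\eqref{eq:neumann} gives
\[
 \frac{d}{dv}\int_0^1\Phi[B](u,v)\,du=B(v)e_2 .
\]
So, up to a constant, the row average of the limit in case (a) is the circular
arc $\gamma_t(v)=\int_0^ve^{tw\Omega}e_2\,dw$. In case (c) it is the parabola
$-v^2e_1/2$. The row averages of any rigid image of $Z$ lie on a straight
segment traversed at unit speed. By Jensen's inequality, $\err(Y)$ is at least
the distance of the row averages of $Y$ from the set of such segments.

Let $\Lambda(t)$ be the $L^2[0,1]$ distance of $\gamma_t$ from this set. It is
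continuous, and positive for $t\ne0$. It tends to $12^{-1/2}$ as
$|t|\to\infty$, because the arc shrinks to a point. The distance of $v^2/2$
from the affine functions is $720^{-1/2}$, so
$\Lambda(t)\ge720^{-1/2}|t|-O(t^2)$ near $0$. Hence
$\Lambda(t)\ge c\min\{1,|t|\}$.

By Theorem~\ref{thm:limit}, with probability tending to one, $\err(Y)$ is at
least $\Lambda(t)-o(1)$ in case (a), at least $12^{-1/2}-o(1)$ in case (b),
and at least $(720^{-1/2}-o(1))|t_N|$ in case (c). Under the hypotheses of
part~1 we have $|t_N|\asymp r+\sigma^2/r^3$ for large $N$, and every
subsequence has a further subsequence that falls into one of the three cases.
This proves part~1.

The upper bound in part~2 is Theorem~\ref{thm:upper}. If the lower bound
failed, then along some sequence $(N,\sigma_N)$ with $N\to\infty$ the ratio of
the supremum to $\min\{1,r+\sigma^2/r^3\}$ would tend to $0$. Passing to a
subsequence, we may assume that $\sigma/r^2$ is bounded or tends to infinity.
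In the first case, apply part~1 with zero noise. In the second, apply it with
noise level $\min\{\sigma,r^{5/4}\}$, which leaves
$\min\{1,r+\sigma^2/r^3\}$ unchanged. Both cases give a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:sweeps}}\label{app:sweeps}

Both halves of a sweep minimize the expression in Eq.~\eqref{eq:sweep} over
some of its variables. After the first half of the first sweep, its value is
at most the minimum of Eq.~\eqref{eq:ls}. Comparing with $Y=0$ shows that this
minimum is at most $Cnr^2$.

Since $A_i'A_i=I$, the second half of sweep number $\ell$ lowers the
expression by exactly
\[
 \sum_j|\{i:j\in\Nb_i\}|\,\big\Vert y_j^{(\ell)}-y_j^{(\ell-1)}\big\Vert^2
 \ \ge\ n\,\big\Vert Y^{(\ell)}-Y^{(\ell-1)}\big\Vert_n^2 .
\]
The expression is nonnegative, so
$\sum_\ell\Vert Y^{(\ell)}-Y^{(\ell-1)}\Vert_n^2\le Cr^2=C/n$. The claim
follows from the triangle and Cauchy--Schwarz inequalities. \qed

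\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Arias-Castro, E., Javanmard, A., Pelletier, B. (2020). Perturbation
bounds for Procrustes, classical scaling, and trilateration, with applications
to manifold learning. \emph{Journal of Machine Learning Research} 21.
arXiv:1810.09569.
\item Berry, M.~V. (1984). Quantal phase factors accompanying adiabatic
changes. \emph{Proceedings of the Royal Society of London A} 392.
\item Budninskiy, M., Yin, G., Feng, L., Tong, Y., Desbrun, M. (2019).
Parallel transport unfolding: a connection-based manifold learning approach.
\emph{SIAM Journal on Applied Algebra and Geometry} 3.
\item Chaudhury, K.~N., Khoo, Y., Singer, A. (2015). Global registration of
multiple point clouds using semidefinite programming. \emph{SIAM Journal on
Optimization} 25.
\item Davis, C., Kahan, W.~M. (1970). The rotation of eigenvectors by a
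perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7.
\item Goldberg, Y., Ritov, Y. (2009). Local Procrustes for manifold embedding:
a measure of embedding quality and embedding algorithms. \emph{Machine
Learning} 77. Section numbers refer to arXiv:0806.2669.
\item Kaslovsky, D.~N., Meyer, F.~G. (2014). Non-asymptotic analysis of
tangent space perturbation. \emph{Information and Inference} 3.
\item Kohli, D., Mishne, G., Cloninger, A. (2023). Non-degenerate rigid
alignment in a patch framework. arXiv:2303.11620.
\item Papanicolaou, G.~C., Varadhan, S.~R.~S. (1981). Boundary value problems
with rapidly oscillating random coefficients. In \emph{Random Fields}.
North-Holland.
\item Rubinstein, M., Shraiman, B., Nelson, D.~R. (1983). Two-dimensional XY
magnets with random Dzyaloshinskii--Moriya interactions. \emph{Physical Review
B} 27.
\item Sandier, E., Serfaty, S. (2007). \emph{Vortices in the Magnetic
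Ginzburg--Landau Model}. Birkh\"auser.
\item Scoccola, L., Perea, J.~A. (2021). Approximate and discrete Euclidean
vector bundles. arXiv:2104.07563.
\item Singer, A., Wu, H.-T. (2012). Vector diffusion maps and the connection
Laplacian. \emph{Communications on Pure and Applied Mathematics} 65.
\item Zhang, Z., Zha, H. (2004). Principal manifolds and nonlinear
dimensionality reduction via tangent space alignment. \emph{SIAM Journal on
Scientific Computing} 26.
\end{list}

\end{document}
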